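# Generating All Minimal Integral Solutions to AND-OR Systems of Monotone Inequalities: From Bounded Degree to Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a monotone $\vee,\wedge$-formula whose atoms are monotone linear, transversal or polymatroid inequalities over a finite integer box. Boros, Elbassioni, Gurvich and Khachiyan generate its minimal solutions in incremental quasi-polynomial time, provided that the $\vee$-degree is bounded and that polymatroid inequalities have quasi-polynomial thresholds and are not mixed with the other two types. We replace the $\vee$-degree by the *$\vee$-rank* $\rho$, the largest dimension spanned by the functions in a prime clause. It never exceeds the degree, and it can be bounded for disjunctions of any length.

For any mixture of the three types, we find a new minimal solution, or show that none is left, in time $N^{O(\rho\log N)}$. Here $N$ is the sum of the input size, the number of solutions already found and the largest polymatroid threshold. If there are no polymatroid inequalities and $\rho$ is bounded, the problem reduces in polynomial time to dualization. For linear inequalities whose coefficient matrix has rank $r$, it can be solved in time $N^{O(r)}$ for every formula. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors.

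## 1 Introduction

Let $\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\}$, where $c$ is a positive integer vector given in binary, and consider inequalities

$$f_i(x)\ge t_i,\qquad i\in[m]=\{1,\dots,m\},\tag{1}$$

with non-decreasing functions $f_i$ on $\mathcal C$. Let $Y_i(x)\in\{0,1\}$ indicate whether $x$ satisfies the $i$th inequality. A monotone $\vee,\wedge$-formula $\phi$ defines a system $\Sigma_\phi$, for which $x$ is *feasible* if $\phi(Y_1(x),\dots,Y_m(x))=1$. We write $\mathcal F_\phi$ for the set of minimal feasible vectors and study the following problem.

**(GEN)** Given $\Sigma_\phi$ and $\mathcal X\subseteq\mathcal F_\phi$, find a vector of $\mathcal F_\phi\setminus\mathcal X$, or show that $\mathcal X=\mathcal F_\phi$.

Generation takes *incremental* polynomial or quasi-polynomial time if (GEN) can be solved within such a bound. Each function $f_i$ will be of one of three types:

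- *linear:* $f_i(x)=\sum_j a_{ij}x_j$ with rational $a_{ij}\ge0$;
- *transversal:* $f_i(x)=\sum\{w_i(a)\mid a\in\mathcal H_i,\ a\not\ge x\}$, for an explicitly listed set $\mathcal H_i\subseteq\mathcal C$ and rational weights $w_i\ge0$;
- *polymatroid:* $f_i$ is integer-valued and computable in polynomial time, $f_i(0)=0$, and $f_i(x\vee y)+f_i(x\wedge y)\le f_i(x)+f_i(y)$.

On vectors, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Polymatroid thresholds are positive integers, and $\tau$ is the largest of them ($\tau=1$ if there are none). Throughout, $k=|\mathcal X|$, and $N$ is the sum of $k$, $\tau$ and the encoding length of the system. For the first two types, an infinite box can be cut down to a finite one without changing $\mathcal F_\phi$.

Lawler, Lenstra and Rinnooy Kan [14] raised the generation problem for conjunctions and disjunctions of linear inequalities in binary variables. By [5], conjunctions can be handled in incremental quasi-polynomial time. Disjunctions can be handled in incremental polynomial time for fixed $m$, but are NP-hard in general.

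Boros, Elbassioni, Gurvich and Khachiyan [4] treated arbitrary formulae in terms of the *$\vee$-degree*. A variable has degree 1, a conjunction takes the maximum of the degrees of its parts, and a disjunction takes their sum. Their main theorem gives incremental quasi-polynomial generation when this degree is bounded. It requires that the inequalities be either all linear or transversal, or all polymatroid with quasi-polynomial thresholds.

Elbassioni [7] later obtained quasi-polynomial algorithms for conjunctions of several kinds of nonlinear inequalities. The dualization subroutine on which these algorithms rely was recently accelerated for binary variables [8], matching a conditional lower bound [13]. These developments leave the degree restriction in place.

We show that the length of the disjunctions need not be restricted if their dimension is. Call $D\subseteq[m]$ a *clause* if $\phi=0$ whenever $Y_i=0$ for all $i\in D$. A clause is *prime* if it is inclusion-minimal. The *rank* of $D$ is the dimension of the real vector space spanned by the functions $f_i$, $i\in D$. The **$\vee$-rank** $\rho$ of $\Sigma_\phi$ is the largest rank of a prime clause, or 1 if all these ranks are zero.

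A prime clause of $\phi_1\wedge\phi_2$ is a prime clause of $\phi_1$ or of $\phi_2$. A prime clause of $\phi_1\vee\phi_2$ is the union of a prime clause of each. By induction, $\rho$ is at most the $\vee$-degree. It can be much smaller: the system $\bigvee_{i=1}^m\big(\sum_j(i-j)^2x_j\ge t_i\big)$ has $\vee$-degree $m$ and $\vee$-rank at most 3.

**Theorem 1.** *Let (1) be any mixture of linear, transversal and polymatroid inequalities, and let $\Sigma_\phi$ have $\vee$-rank $\rho$. Then (GEN) can be solved in time $N^{O(\rho\log N)}$ and space polynomial in $N$. In particular, if $\rho$ is polylogarithmic and $\tau$ is quasi-polynomial in the input size, then $\mathcal F_\phi$ can be generated in incremental quasi-polynomial time, whatever the $\vee$-degree.*

The algorithm accesses the system only through feasibility tests and need not know $\rho$. Some dependence on $\tau$ is necessary, because a single polymatroid inequality with an unrestricted threshold is NP-hard [3]. Without polymatroid inequalities, the bound improves.

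**Theorem 2.** *For linear and transversal inequalities and any fixed bound on the $\vee$-rank, (GEN) reduces in polynomial time to dualization over $\mathcal C$. It can therefore be solved in time $N^{o(\log N)}$, and in time $N^{O(\sqrt{\log N/\log\log N})}$ for binary variables.*

The case $\rho=1$ includes the generation of minimal hypergraph transversals. By [13], the last exponent is thus optimal under the Exponential Time Hypothesis (ETH). Polynomial time becomes possible when a linear system has bounded rank as a whole.

**Theorem 3.** *If all inequalities are linear and the matrix $(a_{ij})$ has rank at most $r$, where $r\ge1$, then for every $\phi$ problem (GEN) can be solved in time $N^{O(r)}$. For fixed $r$, generation takes incremental polynomial time.*

This extends the result of [5] on disjunctions of a fixed number of inequalities to all formulae in any number of inequalities of fixed rank. In Theorems 1–3, $\phi$ may also be any monotone Boolean function computable in polynomial time.

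The exponents in Theorems 1 and 3 have the right order, even for binary variables.

**Theorem 4.** *Assume ETH. There are constants $\varepsilon>0$ and $r_0$ such that:*

*(i) for each fixed $r\ge r_0$, (GEN) cannot be solved in time $O(N^{\varepsilon r})$ for linear systems of rank at most $r$;*

*(ii) for each fixed $\rho\ge2$, (GEN) cannot be solved in time $O(N^{\varepsilon\rho\log N})$ for disjunctions of $\rho$ polymatroid inequalities.*

## 2 Our approach and further results

A vector $y\in\mathcal C$ is *independent* of $\mathcal X$ if $x\le y$ for no $x\in\mathcal X$. Let $\mathcal I(\mathcal X)$ be the set of maximal independent vectors, so that $\mathcal I(\mathcal F_\phi)$ consists of the maximal infeasible vectors. A feasible independent vector is a *witness*.

Witnesses exist exactly when $\mathcal X\ne\mathcal F_\phi$, and then $\mathcal I(\mathcal X)$ contains one. A witness yields a new minimal solution in polynomial time: lower its coordinates one at a time by binary search. For $k=0$ it suffices to test $c$, so we assume $k\ge1$.

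As in [4], the *duality index* is

$$q(k)=\max\{|\mathcal I(\mathcal X)\cap\mathcal I(\mathcal F_\phi)| : \mathcal X\subseteq\mathcal F_\phi,\ |\mathcal X|=k\}.$$

The *dualization problem* asks, given $\mathcal X$ and $\mathcal Y\subseteq\mathcal I(\mathcal X)$, for a vector of $\mathcal I(\mathcal X)\setminus\mathcal Y$, if one exists. With $M=|\mathcal X|+|\mathcal Y|$, it can be solved in time $M^{o(\log M)}$ [5, 10]. For binary variables it can be solved in time $M^{O(\sqrt{\log M/\log\log M})}$ [8]. Both bounds hold up to a polynomial factor in the input length.

A vector of $\mathcal I(\mathcal X)$ is either a witness or a maximal infeasible vector. This is the basis of the joint generation method of [2, 11].

**Proposition 1** (see [4]). *Problem (GEN) reduces to at most $q(k)+1$ dualization problems, each with $M\le k+q(k)$.* □

We bound the duality index in terms of the $\vee$-rank. Logarithms are binary. Put

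$$h=nk+\sum_i|\mathcal H_i|,\qquad \Gamma=(k+1)(3hk)^{2\rho},\qquad \lambda=\Big\lfloor\log\big((m+1)^{2\rho}\,\Gamma\,\tau^{\rho+1}\big)\Big\rfloor,\tag{2}$$

where the sum is over the transversal inequalities. Note that $\lambda=O(\rho\log N)$.

**Theorem 5.** *Let $\Sigma_\phi$ have $\vee$-rank $\rho$.*

*(i) For linear inequalities, $q(k)\le(m+1)^\rho(n+1)^{2\rho}(nk+1)^\rho$.*

*(ii) For linear and transversal inequalities, $q(k)\le(m+1)^{2\rho}\,\Gamma$.*

*(iii) For any mixture of the three types, $q(k)\le(2nk+1)^\lambda$.*

Theorem 2 follows from (ii) and Proposition 1. The exponent of $k$ in (i) is optimal. Indeed, over $\{0,\dots,p\}^{2\rho}$ the system $\bigvee_{i=1}^\rho(x_{2i-1}+x_{2i}\ge p)$ has $\rho(p+1)$ minimal feasible and $p^\rho$ maximal infeasible vectors. For unmixed systems whose degree equals their $\vee$-rank, the explicit bounds of [4] can be smaller than ours.

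The argument of [4] processes the inequalities of a disjunction one by one and loses a factor for each. We process them together. Progress is measured by the volume of a polytope whose dimension depends only on the rank.

The next statement shows that a linear system of low rank cannot always be rewritten as one of low degree. The *non-negative rank* $\operatorname{rk}_+(A)$ is the least number of non-negative vectors whose cone contains all rows $A_i$ of $A$. We write $|u|$ for the $\ell_1$-norm of $u$.

**Proposition 2.** *Let $A\in\mathbb R_+^{m\times n}$, let $p$ be a sufficiently large integer, and put $y=(p,\dots,p)$. Over $\{0,\dots,2p\}^n$, every AND-OR system of monotone linear inequalities with the same feasible set as $\bigvee_i(A_ix\ge A_iy+1)$ has $\vee$-degree at least $\operatorname{rk}_+(A)$.*

**Proof.** We may assume $d=\operatorname{rk}_+(A)-1\ge1$. Consider the compact set of non-negative $d\times n$ matrices $B$ with unit row sums. Let $\Delta(B)>0$ be the largest Euclidean distance from a row of $A$ to the cone generated by the rows of $B$. The point $\mu B$ of this cone nearest to $A_i$ satisfies $|\mu|=|\mu B|\le\sqrt n\|A_i\|_2$. Thus $\mu$ ranges over a fixed compact set, $\Delta$ is continuous, and $\Delta\ge\varepsilon$ for some $\varepsilon>0$ depending only on $A$.

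Suppose an equivalent system has degree at most $d$. Then $y$ violates all inequalities of a clause of size at most $d$. Their coefficient vectors lie in the cone of some matrix $B$ as above. Projection onto this cone gives a Euclidean unit vector $u$ and an index $i$ with $Bu\le0$ and $A_iu\ge\varepsilon$.

The vector $z=y+\lfloor pu\rfloor$ lies in the box and satisfies $Bz\le By$, so it violates the same clause. But $A_iz\ge A_iy+p\varepsilon-|A_i|\ge A_iy+1$ for large $p$, a contradiction. □

Slack matrices of generic $n$-gons have rank 3 and non-negative rank at least $\sqrt{2n}$ [9]. Hence rank 3 can force an arbitrarily large degree.

We next prove the lower bounds. They use the familiar device of grouping variables into blocks; compare the bound for $k$-SUM in [17].

**Proof of Theorem 4.** Under ETH there is $\gamma>0$ such that 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\gamma\nu})$. By the sparsification lemma [12] and the standard reduction, we may choose $\gamma$ so that the same holds for Subset Sum with $\nu$ positive integers of $O(\nu)$ bits.

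In both reductions we split the $\nu$ items or variables into $p\ge2$ blocks. We introduce a binary variable $x_{i,S}$ for every subset $S$ of the $i$th block, and put $\sigma_i(x)=\sum_Sx_{i,S}$. The set $\mathcal X$ consists of all vectors having exactly two ones, both in the same block. A vector is independent exactly when $\sigma_i\le1$ for all $i$.

(i) Take $p=r-1$ blocks of nearly equal size. Let $\theta$ be the target, $W$ the total weight, and $\omega(S)$ the weight of $S$. Put $g(x)=\sum_{i,S}\omega(S)x_{i,S}$ and consider

$$\bigvee_i(\sigma_i\ge2)\ \vee\ \Big(\bigwedge_i(\sigma_i\ge1)\ \wedge\ (g\ge\theta)\ \wedge\ \big(W\textstyle\sum_i\sigma_i-g\ge pW-\theta\big)\Big).$$

All coefficients are non-negative, and the rank is at most $r$. Unit vectors are infeasible, so $\mathcal X\subseteq\mathcal F_\phi$. A witness selects one subset from each block, with total weight exactly $\theta$.

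The instance has $N=2^{O(\nu/r)}\nu^{O(1)}$ and can be built within the same bound. Time $O(N^{\varepsilon r})$ would therefore solve Subset Sum in time $2^{O(\varepsilon\nu+\nu/r)}$ times a polynomial in $\nu$. The constant in the exponent is absolute, so this is impossible for small $\varepsilon$ and large $r$.

(ii) Let $d=\rho-1$ and $s=\lceil\sqrt{\nu/d}\,\rceil$. After adding dummy variables, split the variables of a 3-CNF into $p=ds$ blocks of size $s$. Read each $S$ as a truth assignment to its block. Arrange the blocks in $d$ groups of $s$, and for each group $B$ take the inequality

$$2^s-\prod_{i\in B}\big(2-\min\{\sigma_i(x),2\}\big)\ge2^s.$$

This is the aggregation of [4, Lemma 2]. Its left side is polymatroid, and it holds exactly when $\sigma_i\ge2$ for some $i\in B$.

Let the CNF have $\kappa=O(\nu^3)$ clauses. Let $g(x)$ be the number of blocks with $\sigma_i\ge1$ plus the number of CNF clauses satisfied by at least one selected assignment. This is a coverage function, hence polymatroid. Take the disjunction of $g\ge p+\kappa$ with the $d$ inequalities above.

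Again $\mathcal X\subseteq\mathcal F_\phi$, and witnesses correspond to satisfying assignments. For large $\nu$ we have $\log N=O(s)$ and $\rho\log^2N=O(\nu)$, with absolute constants. Time $O(N^{\varepsilon\rho\log N})$ would give a $2^{O(\varepsilon\nu)}$ algorithm for 3-SAT. □

Section 3 proves Theorems 5, 1 and 3. Section 4 gives applications.

## 3 Main lemmas

### Consequences of low rank

We use a standard count of cells in hyperplane arrangements. If $g_1,\dots,g_m$ are linear functionals on a space of dimension at most $d$, then the number of distinct sets $\{i\mid g_i(z)<t_i\}$ is at most

$$\sum_{j\le d}\binom mj\le(m+1)^d.\tag{3}$$

Say that a vector *violates* a clause if it violates all its inequalities. Every infeasible vector violates a prime clause, and no feasible vector violates any clause.

**Lemma 1.** *The prime clauses span at most $(m+1)^\rho$ distinct spaces. There is a family of at most $(m+1)^{2\rho}$ clauses, each of rank at most $\rho$, such that every infeasible vector violates one of them.*

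**Proof.** Each of the spaces is spanned by at most $\rho$ of the $f_i$, which gives the first claim.

Let $y$ violate a prime clause with span $L$. The set $\{i\mid f_i\in L,\ f_i(y)<t_i\}$ contains this clause. It is therefore a clause of rank at most $\rho$, and $y$ violates it. Evaluation at $y$ is a point of the dual space $L^*$, so by (3) at most $(m+1)^\rho$ such sets arise for each $L$. □

The next lemma is the usual construction of a barycentric spanner [1].

**Lemma 2.** *A finite set of non-negative vectors spanning a space of dimension $d$ contains $d$ vectors whose sum is coordinatewise at least every vector of the set.*

**Proof.** Choose from the set a basis spanning a parallelepiped of maximum volume. By Cramer's rule, all vectors of the set have coefficients in $[-1,1]$ in this basis. Now use non-negativity. □

The following inequality is the source of the exponents $O(\rho)$ in (2). The volume in its proof is a multiple of the characteristic function of a cone, familiar from the universal barrier of [16].

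**Lemma 3.** *Let $E$ be a non-empty finite set. Let $v^0\ge v^1\ge\dots\ge v^s$ be vectors in $\mathbb R^E$ with positive coordinates, spanning a space of dimension at most $d$. Then*

$$\prod_{l=1}^s\ \max_{e\in E}\frac{v^{l-1}_e}{v^l_e}\ \le\ \Big(\max_{e\in E}\frac{v^0_e}{v^s_e}\Big)^d.$$

**Proof.** Let $L$ be the span; we may assume $\dim L=d$. The coordinate functionals $\pi_e$ span $L^*$. Let $K$ be the cone they generate. For a positive vector $v\in L$, put

$$Q(v)=\{\pi\in K\mid\pi(v)\le1\}=\operatorname{conv}\big(\{0\}\cup\{\pi_e/v_e\mid e\in E\}\big).$$

This is a $d$-dimensional pyramid with apex $0$ and base in the hyperplane $\pi(v)=1$.

Let $v'\in L$ be positive with $v'\le v$, and fix $e$. The convex set $Q(v')$ contains $Q(v)$ and the point $\pi_e/v'_e$, whose value at $v$ is $v_e/v'_e\ge1$. It therefore contains a second pyramid, with this point as apex, on the other side of the same base. The height of the second pyramid is $v_e/v_e'-1$ times that of the first. Hence

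$$\operatorname{vol}Q(v')\ge\frac{v_e}{v'_e}\operatorname{vol}Q(v).$$

The product in the lemma is thus at most $\operatorname{vol}Q(v^s)/\operatorname{vol}Q(v^0)$. With $\Delta=\max_ev^0_e/v^s_e$ we have $Q(v^s)\subseteq\Delta\,Q(v^0)$, so this ratio is at most $\Delta^d$. □

### Disjunctions of linear and transversal inequalities

We now extend the intersection lemma [4, Lemma 4] from one weight function to any number of weight functions of low rank; see also [6]. The averaging step is adapted from [4]. Families may contain repetitions, and $a(X)$ denotes $\sum_{e\in X}a(e)$.

**Lemma 4.** *Let $\mathcal A$ and $\mathcal B$ be non-empty finite families of subsets of $E$, where $|\mathcal A|\le k$ and $|E|\le h$. Suppose that vectors $a_X\in\mathbb R^E_+$, $X\in\mathcal A$, span a space of dimension at most $\rho$, and that*

$$a_X(X)>a_X(Y)\qquad\text{for all }X\in\mathcal A,\ Y\in\mathcal B.$$

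*Then $\mathcal B$ has a subfamily of size at least $|\mathcal B|/\Gamma$ whose union contains no member of $\mathcal A$, where $\Gamma=(k+1)(3hk)^{2\rho}$.*

**Proof.** Let $d$ be the dimension of the span, so that $1\le d\le\rho$.

*Normalization.* For $X\in\mathcal A$ and $Y\in\mathcal B$, let $e(X,Y)$ be an element of $X\setminus Y$ of largest $a_X$-weight. This weight is positive. For each $Y$, apply Lemma 2 to the vectors $a_X/a_X(e(X,Y))$, $X\in\mathcal A$. It selects $d$ pairs $(X_i,e_i)$ with $e_i=e(X_i,Y)$.

There are at most $\binom{hk}{d}\le(3hk/d)^d$ possible selections. Hence one selection is shared by a subfamily $\mathcal B_0$ with

$$|\mathcal B|/|\mathcal B_0|\le(3hk/d)^d.\tag{4}$$

For this selection put $b_i=a_{X_i}/a_{X_i}(e_i)$ and $b=\sum_ib_i$. Replace every $a_X$ by its largest multiple that is at most $b$. For each $Y\in\mathcal B_0$, this multiple is at least $a_X/a_X(e(X,Y))$. Consequently, for all $Y\in\mathcal B_0$,

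$$a_X(X\setminus Y)\ge1,\qquad b_i(e)\le1\ \text{ for }e\in X_i\setminus Y,\qquad b_i(X_i)>b_i(Y).\tag{5}$$

*One step.* Let $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B_0$ be non-empty, and put $k'=|\mathcal A'|$ and $\epsilon=1/(dh)$. Let $p_e$ be the fraction of members of $\mathcal B'$ that do not contain $e$, and let $P=\{e\mid p_e>0\}$.

If $a(X)>a(Y)$ for all $Y\in\mathcal B'$, then averaging the inequality $a(Y\setminus X)<a(X\setminus Y)$ gives

$$\sum_{e\notin X}(1-p_e)\,a(e)<\sum_{e\in X}p_e\,a(e).\tag{6}$$

Define

$$\alpha_e=\sum_{X\in\mathcal A':\,e\in X}a_X(e),\qquad\beta_e=\sum_{X\in\mathcal A':\,e\notin X}a_X(e),\qquad S=\sum_{e\in P}p_e\alpha_e.$$

The first inequality of (5) gives $S\ge k'$. Summing (6) over $X\in\mathcal A'$ gives $\sum_e(1-p_e)\beta_e<S$. Applying (6) to $b_i$ and $X_i$, and then the second inequality of (5), we get

$$\sum_{e\in P}(1-p_e)\,b_i(e)\le\sum_{e\in P\cap X_i}b_i(e)\le h.$$

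Altogether,

$$\sum_{e\in P}(1-p_e)\big(\beta_e+\epsilon b(e)\big)<S+1\le\Big(1+\frac1{k'}\Big)\sum_{e\in P}p_e\alpha_e.$$

Some $e\in P$ therefore satisfies $(1-p_e)(\beta_e+\epsilon b(e))<(1+1/k')\,p_e\alpha_e$. For this element $\alpha_e>0$, hence $b(e)>0$, and

$$\frac1{p_e}\le\Big(1+\frac1{k'}\Big)\frac{\alpha_e+\beta_e+\epsilon b(e)}{\beta_e+\epsilon b(e)}.\tag{7}$$

Delete from $\mathcal A'$ and $\mathcal B'$ all sets containing $e$. The first family loses at least one member. The second retains the positive fraction $p_e$ of its members.

*Iteration.* Start with $\mathcal A$ and $\mathcal B_0$, and repeat the step until $\mathcal A'$ is empty. Each $X\in\mathcal A$ then contains an element that lies in no member of the final family $\mathcal B'$.

Follow the vector $v=\epsilon b+\sum_{X\in\mathcal A'}a_X$, restricted to the support of $b$. It is positive, it stays in a space of dimension $d$, and it decreases from at most $(k+\epsilon)b$ to $\epsilon b$. The last fraction in (7) is the ratio of $v_e$ before and after the step. By Lemma 3, the product of these fractions is at most $(1+k/\epsilon)^d\le(2dhk)^d$.

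The values of $k'$ are distinct, so the factors $1+1/k'$ have product at most $k+1$. Together with (4), this yields

$$|\mathcal B|/|\mathcal B'|\le(k+1)(6h^2k^2)^d\le\Gamma.\qquad\square$$

**Lemma 5.** *Let $D$ be a set of linear and transversal inequalities from (1) whose functions span a space of dimension at most $\rho$. Let $\mathcal X'\subseteq\mathcal C$ consist of at most $k$ vectors, each satisfying some inequality of $D$. Let $\mathcal Y$ be a non-empty finite family of vectors, each violating all inequalities of $D$. With $\Gamma$ as in (2), there is a subfamily $\mathcal Y'$ of size at least $|\mathcal Y|/\Gamma$ such that $\bigvee_{y\in\mathcal Y'}y$ is independent of $\mathcal X'$.*

**Proof.** We may assume $\mathcal X'\ne\emptyset$. Put $G_j=\{0\}\cup\{x_j\mid x\in\mathcal X'\}$ and $G=G_1\times\dots\times G_n$. Let $g$ be the largest point of $G$. For $y\in\mathcal C$, let $\hat y$ be the largest point of $G$ below $y$.

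For $e\in G\setminus\{g\}$, let $\chi_e:G\to\{0,1\}$ be the indicator of $\{z\mid z\not\le e\}$. These functions are linearly independent. Indeed, the indicators of the sets $\{z\mid z\le e\}$, $e\in G$, form a triangular basis, and $e=g$ gives the constant function.

On $G$, the term of a transversal function belonging to $a\in\mathcal H_i$ equals $w_i(a)\chi_{\hat a}$, or vanishes if $\hat a=g$. The coordinate function $z_j$ equals $\sum_u(u^+-u)\chi_{e(j,u)}$. Here $u$ runs over the non-maximal elements of $G_j$, $u^+$ is its successor, and $e(j,u)$ is $g$ with the $j$th coordinate replaced by $u$.

Thus there are a set $E\subseteq G\setminus\{g\}$ with $|E|\le h$ and vectors $a_i\in\mathbb R_+^E$ such that

$$f_i(z)=a_i(\eta(z))\quad\text{for }i\in D,\ z\in G,\qquad\text{where }\eta(z)=\{e\in E\mid z\not\le e\}.$$

By the independence of the $\chi_e$, every linear relation among the $f_i$ holds among the $a_i$. So the $a_i$ span a space of dimension at most $\rho$.

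If $x\in\mathcal X'$ satisfies inequality $i\in D$, then $a_i(\eta(x))\ge t_i>f_i(y)\ge a_i(\eta(\hat y))$ for all $y\in\mathcal Y$. Apply Lemma 4 to the sets $\eta(x)$ and $\eta(\hat y)$, and let $\mathcal Y'$ be the resulting subfamily. If $x\le\bigvee_{\mathcal Y'}y$ for some $x\in\mathcal X'$, then $x\le\bigvee_{\mathcal Y'}\hat y$, because $x\in G$. This gives $\eta(x)\subseteq\bigcup_{\mathcal Y'}\eta(\hat y)$, a contradiction. □

**Proof of Theorem 5(ii).** Fix a clause $D$ from the family of Lemma 1, and let $\mathcal Y$ consist of the vectors of $\mathcal I(\mathcal X)$ that violate it. The join of two distinct maximal independent vectors is not independent. So if $\mathcal Y\neq\emptyset$, the subfamily given by Lemma 5 has only one member, and $|\mathcal Y|\le\Gamma$. Now sum over $D$. □

### Adding polymatroid inequalities

Let $\mathbf e^j$ be the $j$th unit vector. For $x\in\mathcal X$ and $j$ with $x_j>0$, call $x-\mathbf e^j$ and $x_j\mathbf e^j$ the two *pieces* of $(x,j)$. Their join is $x$, and there are at most $2nk$ pieces in all.

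A *splitting tree* of depth $\ell$ is a complete binary tree with $2^\ell$ leaves whose nodes are labelled by vectors of $\mathcal C$. Each internal node is assigned a pair $(x,j)$ as above. If its label is $y$, its children have labels $y\vee(x-\mathbf e^j)$ and $y\vee x_j\mathbf e^j$. These trees are relatives of the proper mappings of [3], from which we take the use of submodularity at a branching node.

**Lemma 6.** *If all leaves of a splitting tree have infeasible labels, its depth $\ell$ is at most the number $\lambda$ in (2).*

**Proof.** By Lemma 1, at least $2^\ell/(m+1)^{2\rho}$ leaves violate a common clause $D$ of rank at most $\rho$. Let $D_1$ consist of its linear and transversal inequalities, and let $D_2=D\setminus D_1$. Let $\mathcal X'$ consist of the vectors of $\mathcal X$ that satisfy some inequality of $D_1$.

Lemma 5 gives a set $\Lambda$ of these leaves such that

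$$|\Lambda|\ge\frac{2^\ell}{(m+1)^{2\rho}\,\Gamma}$$

and the join $z$ of their labels is independent of $\mathcal X'$. It remains to show that $|\Lambda|\le\tau^{\rho+1}$.

For a node $\nu$, let $y^\nu$ be its label and $n_\nu$ the number of leaves of $\Lambda$ in its subtree. If $n_\nu>0$, then $y^\nu\le z$ and $y^\nu$ violates $D$. The vector

$$\delta^\nu=\big(t_i-f_i(y^\nu)\big)_{i\in D_2}$$

then has all coordinates in $[1,\tau]$. These vectors do not increase down the tree, and they span a space of dimension at most $\rho+1$.

Suppose both children $\nu',\nu''$ of $\nu$ have leaves of $\Lambda$ in their subtrees. The vector $x$ assigned to $\nu$ satisfies $x\le y^{\nu'}\vee y^{\nu''}\le z$, so $x\notin\mathcal X'$. Being feasible, $x$ satisfies some inequality $i\in D_2$. Submodularity and monotonicity give

$$f_i(y^{\nu'})+f_i(y^{\nu''})\ge t_i+f_i(y^\nu),\qquad\text{that is,}\qquad\delta_i^{\nu'}+\delta_i^{\nu''}\le\delta_i^\nu.$$

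Since $n_{\nu'}+n_{\nu''}=n_\nu$, one of the children, say $\nu'$, satisfies

$$n_\nu/n_{\nu'}\le\max_{i\in D_2}\delta^\nu_i/\delta^{\nu'}_i.\tag{8}$$

If $D_2=\emptyset$, there is no such branching node, and $|\Lambda|=1$. Otherwise, (8) also holds when $\nu'$ is the only child with $n_{\nu'}>0$. We can thus descend from the root to a leaf of $\Lambda$ with (8) holding at each step. The left sides multiply to $|\Lambda|$. By Lemma 3, the right sides multiply to at most $\tau^{\rho+1}$. □

We next show that, without deep trees, maximal independent vectors have short descriptions. The argument follows Littlestone's standard optimal algorithm [15]. Pairs consisting of an edge and one of its vertices also serve as predictors in [8].

Let $\mathcal U\subseteq\mathcal C$ be downward closed and disjoint from $\mathcal X$. Let $R(s)$ be the largest depth of a splitting tree with root label $s$ and all leaf labels in $\mathcal U$. Put $R(s)=-1$ if $s\notin\mathcal U$. Define $\omega(s)\in\mathcal C$ by

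$$\omega(s)_j=\min\Big(\{c_j\}\cup\{x_j-1\mid x\in\mathcal X,\ x_j>0,\ R(s\vee x_j\mathbf e^j)<R(s)\}\Big).$$

**Lemma 7.** *Suppose $R(0)\le\ell<\infty$. Then every $w\in\mathcal I(\mathcal X)\cap\mathcal U$ equals $\omega(s)$ for some join $s$ of at most $\ell$ pieces. The empty join is $0$.*

**Proof.** The function $R$ is non-increasing, since lowering the root label lowers all labels. Moreover, for $s\in\mathcal U$ and any pair $(x,j)$, one of its two pieces $p$ satisfies $R(s\vee p)<R(s)$. Otherwise we could attach two trees of depth $R(s)$ to a root labelled $s$.

Start with $s=0$. While some piece $p\le w$ satisfies $R(s\vee p)<R(s)$, replace $s$ by $s\vee p$. Always $s\le w$, so $R(s)\ge0$, and the process ends within $\ell$ steps.

At the end, no piece below $w$ decreases $R$. Hence $\omega(s)\ge w$. If $w_j<c_j$, maximality of $w$ gives $x\in\mathcal X$ with $x_j=w_j+1$ and $x-\mathbf e^j\le w$. The piece $x-\mathbf e^j$ does not decrease $R$, so $x_j\mathbf e^j$ does. Thus $\omega(s)_j\le w_j$. □

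**Proof of Theorem 5(iii).** Let $\mathcal U$ be the set of infeasible vectors. Lemma 6 gives $R(0)\le\lambda$, and there are at most $(2nk+1)^\lambda$ joins of at most $\lambda$ pieces. Apply Lemma 7. □

**Proof of Theorem 1.** Now let $\mathcal U$ be the set of independent vectors. If $0\notin\mathcal U$, there is no witness, so assume $0\in\mathcal U$.

We have $R(s)\ge0$ exactly when $s$ is independent. For $\ell\ge1$, we have $R(s)\ge\ell$ exactly when both pieces $p$ of some pair $(x,j)$ satisfy $R(s\vee p)\ge\ell-1$. This recursion decides whether $R(s)\ge\ell$ in time $(2nk+1)^\ell N^{O(1)}$. For $\ell=0,1,2,\dots$, proceed as follows.

1. If $R(0)\ge\ell$, use the recursion to traverse one splitting tree of depth $\ell$ with independent leaves. If a leaf is feasible, return it as a witness. Otherwise go on to the next $\ell$.
2. If $R(0)<\ell$, compute $\omega(s)$ for every join $s$ of fewer than $\ell$ pieces. Return a witness if one occurs among these vectors. Otherwise report that $\mathcal X=\mathcal F_\phi$.

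Step 2 is correct because, by Lemma 7, its list contains $\mathcal I(\mathcal X)$. By Lemma 6, step 1 can fail to stop only when $\ell\le\lambda$. The total time is therefore $(2nk+1)^{O(\lambda+1)}N^{O(1)}=N^{O(\rho\log N)}$. All searches can be run depth-first with depth at most $\lambda+1$. Since $\rho\le m$, polynomial space suffices. □

### Linear systems of low rank

For linear inequalities, a description of length $O(r)$ can replace the $O(\rho\log N)$ pieces used above.

**Lemma 8.** *Let $A$ be a non-negative matrix with $n$ columns and rank at most $r$, where $r\ge1$. Let $w\in\mathcal I(\mathcal X)$. Then at least one of the following holds.*

*(a) There are $x\in\mathcal X$, an index $j$ with $x_j>0$, and $u\in\mathbb Z^n_+$ with $|u|\le2r$, such that $y=x-\mathbf e^j+u$ satisfies $y\le w$ and $Ay\ge Ax$.*

*(b) There are a join $s$ of at most $r$ pieces of the form $x-\mathbf e^j$, a vector $b$ in the row space of $A$, and $u\in\mathbb Z_+^n$ with $|u|<r$, such that*

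$$w_j=\begin{cases}s_j+u_j&\text{if }b_j\ge1,\\c_j&\text{if }b_j<1.\end{cases}$$

**Proof.** Let $T=\{j\mid w_j<c_j\}$. If $T=\emptyset$, then (b) holds with $s=b=u=0$. Otherwise, for each $j\in T$ choose $x^j\in\mathcal X$ with $x^j_j=w_j+1$ and $s^j=x^j-\mathbf e^j\le w$. Put

$$P_j=\{u\in\mathbb R^n\mid0\le u\le w-s^j,\ |u|\le r\}.$$

Suppose first that $Au\ge A\mathbf e^j$ for some $j\in T$ and $u\in P_j$. Choose a vertex $u'$ minimizing $|u'|$ over the polytope

$$\{u'\mid0\le u'\le w-s^j,\ Au'=Au\}.$$

Then $|u'|\le r$. The columns of $A$ indexed by the fractional coordinates of $u'$ are linearly independent, so there are at most $r$ such coordinates. Hence $\lceil u'\rceil\le w-s^j$ and $|\lceil u'\rceil|\le2r$. Also $A(s^j+\lceil u'\rceil)\ge Ax^j$, which gives (a).

In the remaining case, for each $j\in T$ the polytope $AP_j$ is disjoint from the closed convex set $\{z\mid z\ge A\mathbf e^j\}$. Strict separation gives $\mu\ge0$ with $\mu Au<\mu A\mathbf e^j$ for all $u\in P_j$. Taking $u=0$ shows that the right side is positive. After scaling, we obtain a non-negative vector $b^j$ in the row space with

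$$b^j_j=1\qquad\text{and}\qquad b^j\cdot u<1\ \text{ for all }u\in P_j.$$

By Lemma 2, there is a non-empty set $J\subseteq T$ with $|J|\le r$ such that $b=\sum_{j\in J}b^j$ dominates every $b^j$, $j\in T$. In particular, $b_j\ge1$ for all $j\in T$.

Put $s=\bigvee_{j\in J}s^j$. Let $u$ agree with $w-s$ on the coordinates where $b_j\ge1$, and vanish elsewhere. Then $w$ has the form in (b), and it remains to bound $|u|$.

If $|u|\ge r$, take $0\le u'\le u$ with $|u'|=r$. This vector belongs to $P_j$ for every $j\in J$. Therefore

$$r\le b\cdot u'=\sum_{j\in J}b^j\cdot u'<|J|\le r,$$

a contradiction. □

There are at most $nk(n+1)^{2r}$ vectors $x-\mathbf e^j+u$ of the form in (a). The vector in (b) depends on $b$ only through the set $\{j\mid b_j\ge1\}$. By (3), this set takes at most $(n+1)^r$ values on a given row space. Thus each row space yields at most $(nk+1)^r(n+1)^{2r}$ vectors of the form in (b).

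**Proof of Theorem 5(i).** Let $w\in\mathcal I(\mathcal X)$ be infeasible, and let $D$ be a prime clause that it violates. Apply Lemma 8 with $r=\rho$ to the rows indexed by $D$. Case (a) cannot occur: $x$ satisfies an inequality of $D$, and then so would $y$ and $w$. Hence $w$ has the form in (b). By Lemma 1, at most $(m+1)^\rho$ row spaces arise. □

**Proof of Theorem 3.** Let $A$ be the full coefficient matrix, and take $r=\max\{1,\operatorname{rank}A\}$. List all vectors of the two forms in Lemma 8, and test whether any of them lies in $\mathcal C$ and is a witness.

The sets $\{j\mid b_j\ge1\}$ can be listed by deciding the coordinates one at a time, discarding inconsistent choices by linear programming. By (3), at most $(n+1)^r$ choices survive at each stage. The total time is $N^{O(r)}$.

If $\mathcal X\ne\mathcal F_\phi$, there is a feasible $w\in\mathcal I(\mathcal X)$. In case (b), $w$ itself is listed. In case (a), the listed vector $y$ is independent because $y\le w$, and feasible because $Ay\ge Ax$. In both cases a witness is found. □

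This algorithm needs only a feasibility test and a rational space of dimension at most $r$ containing the rows of $A$. Its correctness uses only that $y$ is feasible whenever $x$ is feasible and $Ay\ge Ax$.

## 4 Applications

**Disjunctive programming.** Consider $\bigvee_{i=1}^p(A_ix\ge b^i)$ with non-negative rational matrices $A_i$. The theorem of [4] applies when $p$ is bounded. If the rows of all the $A_i$ together have bounded rank, Theorem 3 gives incremental polynomial generation for any $p$. Adding $d$ further disjuncts with arbitrary non-negative matrices raises the $\vee$-rank by at most $d$. For bounded $d$, Theorem 2 then applies.

**Chance constraints.** Suppose a covering inequality $a(\xi)\cdot x\ge t(\xi)$ must hold with probability at least $1-\epsilon$, over $m$ explicitly listed scenarios $\xi$. For equally likely scenarios, the prime clauses have size $\lfloor\epsilon m\rfloor+1$, so the degree is unbounded. In a factor model, the non-negative vectors $a(\xi)$ are linear combinations of $r$ fixed vectors. For fixed $r$, Theorem 3 generates all minimal solutions in incremental polynomial time. A conjunction of any number of such constraints, each with its own $r$ factors, has $\vee$-rank at most $r$ and is covered by Theorem 2.

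**Nonlinear constraints.** By the remark after the proof of Theorem 3, incremental polynomial generation extends to any constraint $g(Ax)\ge t$ that can be tested in polynomial time. Here $g$ must be non-decreasing, and $A$ must be non-negative and rational, of fixed rank. The reverse convex constraint $\|Ax\|_2\ge t$ is one example.

For another, let $M_1,\dots,M_n$ be rational positive semidefinite matrices of fixed order $p$. Require the $l$th largest eigenvalue of $\sum_jx_jM_j$ to be at least $t$. The vectors $(\operatorname{tr}ZM_j)_{j\in[n]}$, with $Z$ symmetric, form a space $V$ of dimension at most $p(p+1)/2$. Let the rows of $A$ generate the cone $V\cap\mathbb R^n_+$. Then $Ay\ge Ax$ implies $\sum_jy_jM_j\succeq\sum_jx_jM_j$, so the algorithm applies for every $l$. For $l=p$, a quasi-polynomial bound was given in [7].

**Data mining.** The number of records of a binary database that do not contain an itemset is a transversal function. Given a fixed number of databases, form any number of pooled databases by taking non-negative weighted combinations, each with its own frequency threshold. All these functions lie in a space of fixed dimension. Theorem 2 therefore generates the minimal itemsets satisfying any monotone condition on the pools in which they are infrequent, such as being infrequent in at least half of them.

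**Reliability.** In the relay model of [4], connectivity of a region is a polymatroid inequality with a small threshold. The total weight of the customers reached by the working relays is a transversal function, and the total capacity of these relays is linear. Theorem 1 allows all three kinds of requirement in the same disjunction, with weights and capacities given in binary. If the $\vee$-rank is polylogarithmic, all minimal sufficient sets of relays can be generated in incremental quasi-polynomial time.
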